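# A predictor-corrector algorithm for block-structured linear optimization with an iteration bound polylogarithmic in the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Terlaky and Zhao gave a quadratically convergent first-order predictor-corrector method for linear optimization (LO) that works in a large neighborhood of the central path and needs $O\big(\sqrt n\log n\log\frac{(x^0)^Ts^0}{\varepsilon}\big)$ iterations. Later work reduced the factor $\sqrt n\log n$ to $\sqrt n$ and, up to logarithms, to the square root of the rank of the constraint matrix. We replace the rank by a parameter that is never larger and can be arbitrarily smaller. Assume that a strictly feasible point in a fixed large neighborhood is known, and that the matrix is given as a block-diagonal matrix with blocks of rank at most $d$ plus a matrix of rank at most $r$. Then our algorithm needs $O\big(\sqrt{rd}\,\log^6 n\,\log\frac{n(x^0)^Ts^0}{\varepsilon}\big)$ iterations, whatever the number and the sizes of the blocks. For a given nested structure of fixed depth $h$ with ranks $r_1,\dots,r_h$, the leading factor is $\sqrt{r_1\cdots r_h}\,\log^{2h+2}n$. An iteration solves one standard Newton system and computes the diagonals of at most $2h$ orthogonal projectors. The iterates stay in a large neighborhood, and the duality gap converges quadratically. For unstructured matrices the known power of the rank is not improved.

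**Key words.** Linear Optimization, Interior-Point Methods (IPMs), Large Neighborhoods, Block Structure, Stochastic Programming, Polynomial Complexity

## 1 Introduction

We first fix the notation. Let $\mathcal I=\{1,\dots,n\}$ and let $e$ be the all-one vector. Products, quotients, roots, logarithms, exponentials and inequalities of vectors are componentwise. For $S\subseteq\mathcal I$ we put $z(S)=\sum_{i\in S}z_i$, and $Z_S$ consists of the rows of the matrix $Z$ indexed by $S$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the spectral norm. Arithmetic over the reals is exact.

We consider the LO problem and its dual,
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ is $m\times n$ of rank $m$, with $1\le m<n$. The set $\mathcal F^0$ of strictly feasible pairs $(x,s)$ is assumed to be nonempty. With $\mu_{gap}=x^Ts/n$, the small and the large neighborhoods of the central path are
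$$\mathcal N_2(\rho)=\{(x,s)\in\mathcal F^0:\|xs-\mu_{gap}e\|\le\rho\mu_{gap}\},$$
$$\mathcal N_\infty^-(\rho)=\{(x,s)\in\mathcal F^0: xs\ge(1-\rho)\mu_{gap}e\}.$$
We abbreviate $L=\log\frac{(x^0)^Ts^0}{\varepsilon}$.

The predictor-corrector method of Mizuno, Todd and Ye [10] uses small neighborhoods. It needs $O(\sqrt nL)$ iterations and converges quadratically [14]. For first-order methods of this kind in large neighborhoods, Peng, Terlaky and Zhao [11] lowered the bound from $O(nL)$ to $O(\sqrt n\log n\,L)$ and kept the quadratic convergence. Ai and Zhang [1] then reached $O(\sqrt nL)$.

Lee and Sidford [9] went below $\sqrt n$ by reweighting the central path. Up to logarithmic factors their method needs $\sqrt mL$ iterations, and upper bounds on the variables do not count towards $m$. To our knowledge this remains, up to logarithms, the best published worst-case bound on the number of Newton steps. Recent work has improved instance-wise bounds [5] and the total arithmetic cost [16]. The method of [16] has few outer iterations, but each of them solves a nonlinear equation.

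Many large models have a large rank only because they consist of many loosely coupled blocks. Stochastic programs are the standard example. This structure has long been used to make iterations cheaper [2, 7], but the iteration bounds known to us grow like the square root of the number of blocks; see [7, 15]. Decomposition methods avoid this growth at a price. With $r$ linking constraints, a cutting-plane method [12] solves all the block problems on the order of $rL$ times in succession. Parametric search [4] has a parallel running time that is exponential in $r$.

In this paper we remove the square root of the number of blocks from the iteration bound of a primal-dual IPM. We describe the matrix by a *decomposition* of depth $h$ with ranks $r_1,\dots,r_h$ (Definition 2.1), which is part of the input. For fixed $h$ and $\rho$, and any starting point in $\mathcal N_\infty^-(\rho)$, we prove the bound
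$$O\Big(\sqrt{r_1\cdots r_h}\;\log^{2h+2}n\;(L+\log n)\Big).$$
Every matrix has a decomposition of depth one with $r_1=\min\{m,n-m\}$. The result therefore applies to every LO problem with such a starting point, and it recovers the iteration bound of [9] up to logarithms. It is new for $h\ge2$. The table compares iterations per digit of accuracy, with logarithmic factors omitted.

| Problem | Bound from [9] | This paper |
|---|---|---|
| $K$ blocks of $d$ rows each, and $r$ linking rows | $\sqrt{Kd+r}$ | $\sqrt{rd}$ |
| Two stages, $r$ first-stage variables, $K$ scenarios of $d$ rows each | $\sqrt{Kd+r}$ | $\sqrt{rd}$ |
| Transportation, $n_1$ sources and $n_2\ge n_1$ sinks | $\sqrt{n_2}$ | $\sqrt{n_1}$ |
| A fixed number $h$ of stages, $K$ tree nodes with $d$ variables each | $\sqrt{Kd}$ | $d^{h/2}$ |

Several ingredients are borrowed. Leverage scores enter barrier methods through the work of Vaidya [12]. Three devices are due to Lee and Sidford [9]: weights that follow the iterate, a slight damping that makes this feedback contractive, and a norm that mixes the maximum norm with a weighted Euclidean norm. A primal-dual version appears in [3]. We move between weighted centers as in target-following methods [8]. The switch between fast and safe steps is standard [13], and the local convergence is inherited from [10, 14].

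The new ingredient is a recursive weight function, in which every block redistributes a small fraction of the weight that it receives from the levels above. We analyze it in a norm that has one term for each level.

The paper proceeds as follows. Section 2 introduces the weights and the proximity function and proves their basic properties. Section 3 states the algorithm and derives the iteration bound. Section 4 treats local convergence, and Section 5 contains concluding remarks.

## 2 Weights and proximity functions

The first part of this section gives the definitions. The second part proves the two estimates on which the analysis rests.

### 2.1 Block structure and a multilevel proximity function

For a subspace $V\subseteq\mathbb R^n$, let $V(S)$ be the set of vectors in $V$ that vanish outside $S$. We say that $V$ *splits* over a partition $\mathcal P$ of $\mathcal I$ if $V=\bigoplus_{S\in\mathcal P}V(S)$.

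**Definition 2.1** *A decomposition of $A$ of depth $h\ge1$ with ranks $r_1,\dots,r_h\ge1$ consists of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $\mathcal I$ and subspaces $V_0,\dots,V_h$ of $\mathbb R^n$ such that*

*(i) $\mathcal P_0$ consists of singletons, $\mathcal P_{k-1}$ refines $\mathcal P_k$, and $\mathcal P_h=\{\mathcal I\}$;*

*(ii) $V_k$ splits over $\mathcal P_k$, and $V_h=\operatorname{im}A^T$;*

*(iii) for $k\ge1$, the spaces $U_k=V_k+V_{k-1}$ and $W_k=V_k\cap V_{k-1}$ satisfy*
$$\dim U_k(S)-\dim W_k(S)\le r_k\qquad\text{for all }S\in\mathcal P_k.$$

Both $U_k$ and $W_k$ split over $\mathcal P_k$. We may assume that $r_k\le n$, and we put $R=r_1\cdots r_h$.

**Example 2.2**

(a) *Arbitrary matrices.* Take $h=1$, and take $V_0=\{0\}$ or $V_0=\mathbb R^n$. The better choice gives $R=\min\{m,n-m\}$.

(b) *Block-diagonal plus low rank.* Let $A=B+H$, where $\operatorname{rank}H\le r$, the matrix $B$ is block diagonal, and each block of $B$ has rank at most $d$ or nullity at most $d$. Let $\mathcal P_1$ be the partition of the columns into blocks, and let $V_1=\operatorname{im}B^T$. Let $V_0(S)$ be $\{0\}$ for the blocks of small rank and the full coordinate space for the other blocks. Then we can take $r_1=d$. Both $V_1$ and $V_2=\operatorname{im}A^T$ contain $B^T\ker H^T$ as a subspace of codimension at most $r$, so we can take $r_2=2r$.

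This covers linking rows, linking columns, and both at once. In a transportation problem the demand rows have disjoint supports, so $d=1$.

(c) *Multistage stochastic programs.* Suppose that the scenario tree has $h$ stages, that each node has at most $d$ variables, and that the constraints of a node involve only its own variables and those of its ancestors. Let $V_k$ be the row space of $A$ after the columns of the first $h-k$ stages are set to zero. Let $\mathcal P_k$ consist of the variable sets of the subtrees rooted at stage $h-k+1$, together with singletons for the remaining variables. The argument in (b), applied in each subtree, gives $r_k=2d$.

(d) *Short circuits.* Suppose that every minimal dependent set of columns of $A$ has at most $\ell$ elements. By a lemma of Seymour (see [6]), contracting a largest circuit of a connected matroid leaves only strictly smaller circuits. Put $V_\ell=V_{\ell-1}=\operatorname{im}A^T$. For $k<\ell$, let $\mathcal P_k$ be the set of connected components of the column matroid of a matrix with row space $V_k$. Choose a largest circuit in each component with at least two elements, and let $V_{k-1}$ consist of the vectors of $V_k$ that vanish on these circuits. The circuits at level $k$ have at most $k+1$ elements. We obtain a decomposition of depth $\ell$ with all $r_k\le\ell$.

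From now on we fix a decomposition and a number $\rho\in[\frac12,1)$, and we set
$$N=\frac n{1-\rho},\qquad \eta=\frac1{200+75\log N},\qquad\beta=25\eta,\qquad\gamma_k=\frac{\eta^2}{hr_k}. \tag{1}$$

Let $\xi\in\mathbb R^n$, and let $\Pi_V$ denote the orthogonal projector onto $\operatorname{diag}(\exp(\xi/2))V$. Define
$$P_k=\Pi_{V_k},\qquad Q_k=\Pi_{U_k}-\Pi_{W_k},\qquad T_k=I-\Pi_{U_k}-\Pi_{W_k}.$$
We call a matrix *$k$-diagonal* if it is block diagonal with respect to $\mathcal P_k$. The three matrices above are $k$-diagonal and have spectral norm at most one. Moreover, $Q_k$ is an orthogonal projector. Its diagonal $\sigma^k$ therefore lists the squared norms of its rows, and $\sigma^k(S)\le r_k$ for $S\in\mathcal P_k$.

We shall also use the identities
$$\begin{aligned}P_k-P_{k-1}&=(P_k-\Pi_{W_k})-(P_{k-1}-\Pi_{W_k}),\\ T_k-(I-2P_{k-1})&=(P_{k-1}-\Pi_{W_k})-(\Pi_{U_k}-P_{k-1}).\end{aligned}\tag{2}$$
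Each right-hand side is a difference of two orthogonal projectors whose ranges lie in the range of $Q_k$. Hence each is a $k$-diagonal matrix $X$ with $X=Q_kX$ and $\|X\|_{op}\le1$.

The weights are built from the top level downwards. Given a vector $\tau^h>0$, define
$$\nu^k_i=\tau^k(S)\quad(i\in S\in\mathcal P_k),\qquad \tau^{k-1}=\tau^k+\gamma_k\nu^k\sigma^k,\qquad k=h,\dots,1. \tag{3}$$
We write $\tau=\nu^0=\tau^0$. If $k\le j$ and $S\in\mathcal P_j$, then $\tau^{k-1}(S)\le(1+\eta^2/h)\tau^k(S)$. Consequently
$$\tau^j(S)\le\tau(S)\le2\tau^j(S),\qquad S\in\mathcal P_j. \tag{4}$$

For a vector or a matrix $Z$ with $n$ rows, let
$$|Z|_j=\max_{S\in\mathcal P_j}\frac{\|Z_S\|}{\sqrt{\tau^j(S)}},\qquad \|Z\|_*=\max_{0\le j\le h}C_j|Z|_j,$$
where
$$C_0=1,\qquad C_k=\frac{2C_{k-1}}{\eta\sqrt{\gamma_k}},\qquad\text{so that}\quad C_h=(2\sqrt h)^h\,\eta^{-2h}\sqrt R.$$
These norms depend only on the norms of the rows of $Z$, and they are monotone in them. The term $j=0$ and inequality (4) give
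$$|z|\le\|z\|_*\sqrt\tau\quad(z\in\mathbb R^n),\qquad \|\sqrt\tau\|_*\le\sqrt2\,C_h. \tag{5}$$

We can now define the proximity function. Fix a reference pair $(\bar x,\bar s)\in\mathcal F^0$ and put $\bar w=\bar x\bar s$. For $(x,s)\in\mathcal F^0$, a vector $a>0$ and a scalar $\lambda>0$, evaluate the weights and the norm at
$$\xi=(1-\beta)\log\frac xs+\beta\log\frac{\bar x}{\bar s},\qquad \tau^h=\lambda\bar w. \tag{6}$$
The *target* $t$ and the *proximity* $\Phi$ are
$$t=a+\tau,\qquad \Phi(x,s;a,\lambda)=\Big\|\frac{t-xs}{\sqrt t}\Big\|_*. \tag{7}$$

### 2.2 Properties of the weights and the norm

The first lemma shows that the coupling between different levels is weak in the norm $\|\cdot\|_*$.

**Lemma 2.3** *For every $Z$ and $0\le j\le h$,*
$$|Q_kZ|_j\le\gamma_k^{-1/2}|Z|_k\quad(k>j),\qquad C_j\sum_{k>j}\gamma_k^{-1/2}|Z|_k\le\eta\|Z\|_*.$$

Proof: Let $i\in S\in\mathcal P_k$. The squared norm of row $i$ of $Q_kZ$ is at most $\sigma_i^k\|Z_S\|^2\le\sigma^k_i\nu^k_i|Z|_k^2$. By (3) we have $\gamma_k\nu^k\sigma^k\le\tau^j$, and the first inequality follows. The second holds because $\gamma_k^{-1/2}/C_k=\eta/(2C_{k-1})$ and $\sum_{k>j}C_j/C_{k-1}\le2$. □

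Primal and dual directions are orthogonal, so their scaled sum and difference have the same Euclidean norm. This remains nearly true in the multilevel norm, even if $\xi$ only approximates $\log(x/s)$.

**Lemma 2.4** *Let $x,s>0$ and $\|\xi-\log(x/s)\|_\infty\le1$. Suppose that $A\Delta x=0$ and $\Delta s\in\operatorname{im}A^T$. Put $p=\sqrt{s/x}\,\Delta x$ and $q=\sqrt{x/s}\,\Delta s$. Then*
$$\|p-q\|_*\le(1+7\eta)\|p+q\|_*.$$

Proof: Let $\hat p=\exp(-\xi/2)\Delta x$ and $\hat q=\exp(\xi/2)\Delta s$, and let $Z=[\hat p,\hat q]$. Then $P_h\hat p=0$, $P_h\hat q=\hat q$ and $\hat p\hat q=pq$. Since $\hat p^2+\hat q^2\le3(p^2+q^2)$, we have
$$\|Z\|_*^2\le\tfrac32\big(\|p+q\|_*^2+\|p-q\|_*^2\big). \tag{8}$$

Fix $j$ and $S\in\mathcal P_j$, and let $E=P_h-P_j=\sum_{k>j}Q_k(P_k-P_{k-1})$. By (2) and Lemma 2.3, $C_j|EZ|_j\le\eta\|Z\|_*$. We have $\hat q=P_j\hat q+E\hat q$ and $P_j\hat p=-E\hat p$. As $P_j$ is symmetric and $j$-diagonal, it follows that
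$$p_S^Tq_S=\hat p_S^T\hat q_S=\hat p_S^T(E\hat q)_S-\hat q_S^T(E\hat p)_S .$$
Therefore
$$|p_S^Tq_S|\le\|Z_S\|\,\|(EZ)_S\|\le\eta\,\frac{\tau^j(S)}{C_j^2}\,\|Z\|_*^2 .$$

Insert this bound into $\|(p-q)_S\|^2=\|(p+q)_S\|^2-4p_S^Tq_S$, multiply by $C_j^2/\tau^j(S)$, and maximize over $j$ and $S$. With (8) we get
$$(1-6\eta)\|p-q\|_*^2\le(1+6\eta)\|p+q\|_*^2.$$
The lemma follows because $\eta\le1/200$. □

Next we bound the rate at which the weights change. It is essential that the constant in this bound is close to one.

**Lemma 2.5** *Let $\tau^h$ be fixed, and let $\xi$ depend differentiably on a scalar, with derivative $\dot\xi=\zeta$. Then*
$$\Big\|\frac{\dot\tau}{\sqrt\tau}\Big\|_*\le(1+5\eta)\|\sqrt\tau\,\zeta\|_*,\qquad \max_{i,j}\frac{|\dot\nu^j_i|}{\nu^j_i}\le(1+5\eta)\|\sqrt\tau\,\zeta\|_* .$$

Proof: Let $Y=\operatorname{diag}(\zeta)$. Differentiating the formula for an orthogonal projector gives $\dot\Pi_V=\frac12(Y\Pi_V+\Pi_VY)-\Pi_VY\Pi_V$. Hence
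$$\dot Q_k=\tfrac12(T_kYQ_k+Q_kYT_k).$$
Since $Q_k=Q_kQ_k^T$, the number $\dot\sigma^k_i$ is the inner product of the $i$th rows of $Q_k$ and $T_kYQ_k$.

Put
$$G_k=\operatorname{diag}\big(\sqrt{\gamma_k\nu^k}\big)Q_k,\qquad M_k=\operatorname{diag}(\dot\nu^k/\nu^k).$$
Row $i$ of $G_k$ has squared norm $\gamma_k\nu^k_i\sigma^k_i$. The matrix $\operatorname{diag}(\nu^k)$ commutes with every $k$-diagonal matrix. So the derivative of $\gamma_k\nu_i^k\sigma_i^k$ is the inner product of the $i$th rows of $G_k$ and $T_kYG_k+M_kG_k$. Form the $n\times nh$ matrices
$$F'=[T_1YG_1,\dots,T_hYG_h],\qquad F''=[M_1G_1,\dots,M_hG_h],\qquad F=F'+F''.$$
From $\tau^j=\tau^h+\sum_{k>j}\gamma_k\nu^k\sigma^k$ and the Cauchy–Schwarz inequality we obtain
$$|\dot\tau^j(S)|\le\sqrt{\tau^j(S)}\,\|F_S\|\qquad\text{for all } j \text{ and all } S\subseteq\mathcal I. \tag{9}$$
Thus both left-hand sides in the lemma are at most $\|F\|_*$. To estimate this norm, fix a level $j$.

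We begin with $F'$. The matrix $Z=[YG_1,\dots,YG_h]$ satisfies $\|Z\|_*\le\|\sqrt\tau\zeta\|_*$. Each $T_k$ can be written as
$$T_k=X_{kj}+\sum_{l>j}Q_lX_{kl},$$
where $X_{kl}$ is $l$-diagonal, $\|X_{kj}\|_{op}\le1$, and $\|X_{kl}\|_{op}\le2$ for $l>j$. For $k\le j$ we take $X_{kj}=T_k$ and no other terms. For $k>j$ we apply (2) to
$$T_k=(I-2P_j)-2\sum_{j<l<k}(P_l-P_{l-1})+\big(T_k-(I-2P_{k-1})\big).$$
The matrix $[X_{1l}YG_1,\dots,X_{hl}YG_h]$ has $|\cdot|_l$-norm at most $|Z|_j$ if $l=j$, and at most $2|Z|_l$ if $l>j$. Lemma 2.3 now gives
$$C_j|F'|_j\le C_j|Z|_j+2C_j\sum_{l>j}\gamma_l^{-1/2}|Z|_l\le(1+2\eta)\|Z\|_*. \tag{10}$$

We turn to $F''$. Let $S\in\mathcal P_j$ and $k\le j$. Summing over the sets $S'\in\mathcal P_k$ contained in $S$, and using (9), we find
$$\|(M_kG_k)_S\|^2=\sum_{S'}\frac{\dot\tau^k(S')^2}{\tau^k(S')}\,\gamma_k\sigma^k(S')\le\frac{\eta^2}h\|F_S\|^2 .$$
So the columns with $k\le j$ together have $|\cdot|_j$-norm at most $\eta|F|_j$. For $k>j$ we have $|G_k|_j\le1$, and (9) gives $|M_kG_k|_j\le|F|_k$. Since $\gamma_k\le1$, Lemma 2.3 yields
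$$C_j|F''|_j\le\eta\, C_j|F|_j+C_j\sum_{k>j}|F|_k\le2\eta\|F\|_*. \tag{11}$$

Combining (10) and (11), we get $\|F\|_*\le\frac{1+2\eta}{1-2\eta}\|Z\|_*\le(1+5\eta)\|\sqrt\tau\zeta\|_*$. □

## 3 A pseudo predictor-corrector method with multilevel weights

This section has three parts. We state the algorithm, analyze its pseudo-corrector phase, and then count the iterations.

### 3.1 The algorithm

All search directions come from the standard Newton system
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=t-xs. \tag{12}$$
By an *iteration* we mean one solution of (12), together with the computation of its target $t$. The choice $t=0$ gives the predictor direction, and $t=\mu_{gap}e$ gives the usual corrector. We write $x(\alpha)=x+\alpha\Delta x$ and $s(\alpha)=s+\alpha\Delta s$.

Like the pseudo-corrector step of [11], our pseudo-corrector phase restores centrality while aiming at a much smaller value of $\mu$. It starts from any pair $(\bar x,\bar s)\in\mathcal N^-_\infty(\rho)$, which serves as the reference pair in (6). Put
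$$g=\bar x^T\bar s,\qquad\mu=\frac g{N^2},\qquad\theta=\frac{\eta^2}{3C_h},\qquad\lambda_0=\frac{\theta^2}{N^2}.$$
Note that $\bar w\ge(g/N)e\ge\mu e$. The parameters $(a,\lambda)$ travel along the route
$$(\bar w,\lambda_0)\ \longrightarrow\ (\bar w,1)\ \longrightarrow\ (\mu e,1)\ \longrightarrow\ (\mu e,\lambda_0). \tag{13}$$
The first leg switches the weights on, the second reduces the gap, and the third switches the weights off. Each leg is a line segment in the variables $(\log a,\log\lambda)$. We divide it into the smallest number of equal pieces of length at most $\theta$ in the maximum norm.

**Pseudo-corrector phase.** Set $(\bar x,\bar s):=(x,s)$. Visit the division points $(a,\lambda)$ of (13) in order, omitting the first. At each one, compute $t$ from (3), (6) and (7), solve (12), and set $(x,s):=(x(1),s(1))$.

For the predictor direction and a neighborhood $\mathcal N$, let $\alpha(\mathcal N)$ be the largest $\bar\alpha\le1$ such that $(x(\alpha),s(\alpha))\in\mathcal N$ for all $0\le\alpha<\bar\alpha$. The gap along this direction is $(1-\alpha)x^Ts$. A step of length one therefore gives an optimal pair, and in that case the algorithm stops at once. A shorter step $\alpha(\mathcal N)$ ends in $\mathcal N$, because all the products $x_is_i$ stay bounded away from zero.

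**Algorithm 3.1**

**Input:** a decomposition of $A$, parameters $\rho\in[\frac12,1)$ and $\varepsilon>0$, and a pair $(x,s)=(x^0,s^0)\in\mathcal N_\infty^-(\rho)$.

1. Run the pseudo-corrector phase.
2. While $x^Ts>\varepsilon$, solve (12) with $t=0$ and take one of two branches.
   - *Fast branch.* If $\alpha(\mathcal N_2(\frac12))\ge\frac12$, take this step. Then solve (12) with $t=\mu_{gap}e$ and take a full step.
   - *Safe branch.* Otherwise take the step $\alpha(\mathcal N_\infty^-(\rho))$ and run the pseudo-corrector phase.

**Remark 3.2** The target requires the diagonals of the $2h$ projectors $\Pi_{U_k}$ and $\Pi_{W_k}$. We compute them exactly, whereas [9] estimates its weights by randomization. Suppose that $A$ has blocks of at most $d$ rows and $r$ linking rows. A blockwise QR factorization of the scaled matrix $A^T$, with the linking part treated last, costs $O(n(r+d)^2)$ operations. The vectors $\sigma^1$ and $\sigma^2$ are the squared row norms of the two parts of the orthogonal factor. A factorization of the same kind solves (12).

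### 3.2 The pseudo-corrector phase

Throughout this subsection $(a,\lambda)$ lies on the route (13). In particular, $\mu e\le a\le\bar w$ and $\lambda\le1$. By (4),
$$\lambda\bar w\le\tau,\qquad e^T\tau\le2\lambda g. \tag{14}$$
We first record what a small proximity implies.

**Lemma 3.3** *If $(x,s)\in\mathcal F^0$ and $\Phi(x,s;a,\lambda)\le\eta$, then*
$$|t-xs|\le\eta\sqrt{t\tau}\le\eta t,\qquad (x,s)\in\mathcal N_\infty^-\Big(\frac{2+\rho}3\Big),\qquad\Big\|\xi-\log\frac xs\Big\|_\infty\le1.$$

Proof: The first statement follows from (5) and $\tau\le t$.

The vector $a$ is a multiple of $\bar w^{\kappa}$ for some $\kappa\in[0,1]$. By Jensen's inequality, its smallest entry is at least $(1-\rho)^\kappa$ times its mean. Thus $a_i\ge e^Ta/N$, and (14) gives $t_i\ge e^Tt/(2N)$. The first statement then implies $x_is_i\ge x^Ts/(3N)$, which is the second statement.

We also have $x^Ts\le3(1+\eta)g\le4g$ and $x_is_i\ge g/(2N^2)$. The relation $(x-\bar x)^T(s-\bar s)=0$ gives $x^T\bar s+\bar x^Ts\le5g$. Hence
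$$\frac{x_i/s_i}{\bar x_i/\bar s_i}=\frac{(x_i\bar s_i)^2}{x_is_i\bar w_i}\le50N^3,$$
and the same bound holds for the reciprocal. Since $\beta=1/(8+3\log N)$, the third statement follows from (6). □

A Newton step aims at a target that moves with the iterate. The damping factor $1-\beta$ in (6) ensures that the step still gains on this target.

**Theorem 3.4** *Let $(x,s)\in\mathcal F^0$ satisfy $\Phi(x,s;a,\lambda)\le\eta$, and solve (12) with the target (7). Then $(x(1),s(1))\in\mathcal F^0$ and*
$$\Phi(x(1),s(1);a,\lambda)\le(1-2\eta)\eta.$$

Proof: Put $w=xs$, $u=\Delta x/x$, $v=\Delta s/s$, $p=\sqrt w\,u$ and $q=\sqrt w\,v$. Then $p+q=(t-w)/\sqrt w$. Lemma 3.3 gives $\sqrt{\tau/w}\le\sqrt{t/w}\le\exp(\eta)e$, and it shows that Lemma 2.4 applies. Therefore $\|p+q\|_*\le\exp(\eta)\eta$, and
$$\|p-q\|_*,\ \|p\|_*,\ \|q\|_*\le\exp(8\eta)\,\eta. \tag{15}$$
By (5), both $\|u\|_\infty$ and $\|v\|_\infty$ are at most $\exp(9\eta)\eta\le1.1\eta$. So the whole step is strictly feasible.

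Let $\xi(\alpha)$, $\tau(\alpha)$, $\nu^j(\alpha)$, $t(\alpha)$ and $\|\cdot\|_{*,\alpha}$ refer to the pair $(x(\alpha),s(\alpha))$. By (6), the derivative of $\xi(\alpha)$ is
$$\zeta(\alpha)=\frac{(1-\beta)(u-v)}{(e+\alpha u)(e+\alpha v)} .$$
The entries of the denominator are at least $\exp(-3\eta)$. Hence $\sqrt{\tau(0)}\,|\zeta(\alpha)|\le\exp(4\eta-\beta)|p-q|$. With (15) and $\beta=25\eta$, this gives
$$\big\|\sqrt{\tau(0)}\,\zeta(\alpha)\big\|_{*,0}\le\exp(-13\eta)\,\eta. \tag{16}$$

Let $\alpha_0\le1$ be the largest number such that $|\log(\nu^j_i(\alpha)/\nu^j_i(0))|\le2\eta$ for all $i$, all $j$ and all $\alpha\in[0,\alpha_0]$. On this interval we may replace $\sqrt{\tau(0)}$ and $\|\cdot\|_{*,0}$ in (16) by their values at $\alpha$, at the cost of a factor $\exp(\eta)$ each. Lemma 2.5 then shows that
$$\Big\|\frac{\dot\tau(\alpha)}{\sqrt{\tau(\alpha)}}\Big\|_{*,\alpha}\le\exp(-6\eta)\,\eta,\qquad \frac{|\dot\nu^j_i(\alpha)|}{\nu^j_i(\alpha)}\le\eta. \tag{17}$$
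So the logarithms in the definition of $\alpha_0$ are at most $\eta$ in absolute value on $[0,\alpha_0]$. By continuity, $\alpha_0=1$. It also follows that the values of $\nu^j_i$ at any two points of $[0,1]$ differ by a factor of at most $\exp(\eta)$.

Since $x(1)s(1)=t(0)+pq$, the new residual is
$$t(1)-x(1)s(1)=\int_0^1\dot\tau(\alpha)\,d\alpha-pq .$$
Using $t(1)\ge\tau(1)\ge\exp(-\eta)\tau(\alpha)$ and (17), we get
$$\Big\|\frac{\dot\tau(\alpha)}{\sqrt{t(1)}}\Big\|_{*,1}\le\exp(-5\eta)\,\eta\le(1-4\eta)\eta .$$
In the same way, (5) and (15) give
$$\Big\|\frac{pq}{\sqrt{t(1)}}\Big\|_{*,1}\le\exp(\eta)\,\|p\|_{*,0}\|q\|_{*,0}\le\exp(17\eta)\,\eta^2\le2\eta^2 .$$
The sum of the two bounds is $(1-2\eta)\eta$. □

This gain pays for one move along the route.

**Lemma 3.5** *If $\Phi(x,s;a,\lambda)\le(1-2\eta)\eta$ at a division point of (13), then $\Phi(x,s;a',\lambda')\le\eta$ at the next division point $(a',\lambda')$.*

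Proof: Let $t'$ be the new target. On the first and third legs only $\lambda$ changes, and all the weights in (3) are proportional to $\lambda$. On the second leg only $a$ changes, and there $a\le\bar w\le\tau$. In both cases $|t'-t|\le(\exp(\theta)-1)\tau\le2\theta\tau$. By (5),
$$\Big\|\frac{t'-t}{\sqrt t}\Big\|_*\le2\theta\|\sqrt\tau\|_*\le3\theta C_h=\eta^2 .$$
Passing to $\sqrt{t'}$ and to the new norm costs a factor $\exp(\theta/2)$ each. The new proximity is thus at most $\exp(\theta)(1-\eta)\eta\le\eta$. □

We can now describe the effect of a complete phase.

**Theorem 3.6** *Started from $(\bar x,\bar s)\in\mathcal N_\infty^-(\rho)$, the pseudo-corrector phase takes at most $6\theta^{-1}\log(N/\theta)+3$ iterations. Its iterates lie in $\mathcal N^-_\infty(\frac{2+\rho}3)$. It ends at a pair in $\mathcal N_2(\frac14)$ with $x^Ts\le\bar x^T\bar s/N$.*

Proof: At the start, $t-xs=\tau$ and $t\ge(g/N)e$. By (14), $\tau/t\le2\lambda_0Ne$. Hence
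$$\Phi\le\sqrt{2\lambda_0N}\,\|\sqrt\tau\|_*\le2\theta C_h\le\eta^2\le(1-2\eta)\eta .$$
Applying Lemma 3.5 and Theorem 3.4 alternately, we see that $\Phi\le\eta$ throughout the phase. Lemma 3.3 places the iterates in the stated neighborhood. Each leg of (13) has length at most $2\log(N/\theta)$, which gives the iteration count.

At the end, $t=\mu e+\tau$ with $e^T\tau\le2\theta^2\mu$. In particular, $t\le2\mu e$. By Lemma 3.3,
$$\|xs-\mu e\|\le\|\tau\|+\eta\|\sqrt{t\tau}\|\le(2\theta^2+2\eta\theta)\mu\le\mu/10 .$$
It follows that $0.9\mu\le\mu_{gap}\le1.1\mu$ and $\|xs-\mu_{gap}e\|\le\|xs-\mu e\|\le\mu_{gap}/4$. Finally, $N\ge2n$ gives $x^Ts\le1.1\,ng/N^2\le g/N$. □

### 3.3 The predictor step and the iteration bound

For the fast branch we need one classical fact [10]. If $(x,s)\in\mathcal N_2(\frac12)$, then the full step for (12) with $t=\mu_{gap}e$ leads to a pair in $\mathcal N_2(\frac14)$ with the same duality gap. We arrive at the main result.

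**Theorem 3.7** *Let a decomposition of $A$ of depth $h$ with ranks $r_1,\dots,r_h$ be given. Let $\rho\in[\frac12,1)$, $N=n/(1-\rho)$, $(x^0,s^0)\in\mathcal N_\infty^-(\rho)$ and $0<\varepsilon\le(x^0)^Ts^0$. Then Algorithm 3.1 returns a feasible pair with $x^Ts\le\varepsilon$ after*
$$O\Big(\sqrt{r_1\cdots r_h}\;\log^{2h+2}N\;\log\frac{N\,(x^0)^Ts^0}{\varepsilon}\Big)$$
*iterations, where the implied constant depends only on $h$. Every iterate that is not optimal lies in $\mathcal N^-_\infty(\frac{2+\rho}3)$.*

Proof: By Theorem 3.6 and the fact just quoted, every pass through the while loop starts in $\mathcal N_2(\frac14)$. Since $\mathcal N_2(\frac12)\subseteq\mathcal N_\infty^-(\rho)$, the algorithm is well defined and its iterates lie in the stated neighborhood.

Let $J$ be the iteration bound of Theorem 3.6. We have
$$\theta^{-1}=3(2\sqrt h)^h\,\eta^{-2h-2}\sqrt R,\qquad R\le n^h,$$
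and therefore $J=O(\sqrt R\log^{2h+3}N)$.

A fast pass uses at most two iterations and at least halves the gap. A safe pass uses at most $J+1$ iterations and divides the gap by at least $N$. Including the initial phase, the total is at most
$$2\Big(1+\frac L{\log2}\Big)+(J+1)\Big(2+\frac L{\log N}\Big),$$
which is of the stated order. □

Example 2.2 turns this theorem into concrete bounds.

**Corollary 3.8** *Fix $\rho\in[\frac12,1)$, let $(x^0,s^0)\in\mathcal N^-_\infty(\rho)$, and let $0<\varepsilon\le(x^0)^Ts^0$. With the decompositions of Example 2.2, the number of iterations is $O(\Lambda\,(L+\log n))$, where*

*(i) $\Lambda=\sqrt{rd}\,\log^6n$ if $A$ is a block-diagonal matrix whose blocks have rank or nullity at most $d$, plus a matrix of rank at most $r$, with $r,d\ge1$;*

*(ii) $\Lambda=d^{h/2}\log^{2h+2}n$ for stochastic programs with a fixed number $h$ of stages and at most $d$ variables per node;*

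*(iii) $\Lambda=\log^{2\ell+2}n$ if all circuits of $A$ have at most $\ell$ elements, with $\ell$ fixed.*

The numbers $h$, $R$ and $N$ are known before the run. If the bound of Theorem 3.7 exceeds the $O(\sqrt nL)$ bound of [1], one can use that method instead.

## 4 Local quadratic convergence

We now show that the pseudo-corrector phase is needed only finitely often. We use the following estimate for the predictor direction; see [14] and [13, Chapter 7]. There is a constant $\Gamma$, depending on the problem and on $(x^0,s^0)$, such that
$$\|\Delta x\Delta s\|\le\Gamma\mu_{gap}^2 \tag{18}$$
for every $(x,s)\in\mathcal N_2(\frac14)$ with $x^Ts\le(x^0)^Ts^0$. This estimate requires no nondegeneracy assumption.

**Lemma 4.1** *In every pass through the while loop, $\alpha(\mathcal N_2(\frac12))\ge1-4\Gamma\mu_{gap}$.*

Proof: Along the predictor direction,
$$x(\alpha)s(\alpha)-(1-\alpha)\mu_{gap}e=(1-\alpha)(xs-\mu_{gap}e)+\alpha^2\Delta x\Delta s .$$
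If $0\le\alpha<1-4\Gamma\mu_{gap}$, then by (18) the right-hand side has norm at most $\frac12(1-\alpha)\mu_{gap}$. In particular, all the products remain positive. By continuity, so do $x(\alpha)$ and $s(\alpha)$. □

**Theorem 4.2** *Run Algorithm 3.1 with $\varepsilon=0$, and let $\mu^k_{gap}$ be the value of $\mu_{gap}$ after $k$ passes. Either the algorithm stops at an optimal pair, or all of the following hold:*

*(i) every sufficiently late pass takes the fast branch;*

*(ii) $\mu^{k+1}_{gap}=O\big((\mu^k_{gap})^2\big)$;*

*(iii) every accumulation point of the iterates is a strictly complementary optimal pair.*

Proof: Suppose that the algorithm does not stop. Each pass at least halves the gap, so eventually $\Gamma\mu^k_{gap}\le\frac18$. From then on, Lemma 4.1 shows that the fast branch is taken and that $\mu_{gap}^{k+1}\le4\Gamma(\mu^k_{gap})^2$.

Let $(x^*,s^*)$ be a strictly complementary optimal pair. Every iterate satisfies
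$$x^Ts^*+s^Tx^*=x^Ts\le3Nx_is_i\qquad\text{for all } i.$$
Hence $x\ge x^*/(3N)$ and $s\ge s^*/(3N)$. These inequalities pass to the accumulation points, which are optimal because the gap tends to zero. □

## 5 Conclusions

We have presented a predictor-corrector algorithm that uses only first-order Newton directions, stays in a large neighborhood and converges quadratically. Given a decomposition of fixed depth, its iteration bound is governed by $\sqrt{r_1\cdots r_h}$, in place of the factor $\sqrt n$ in [1, 11] and the factor $\sqrt m$ in [9]. For block-angular problems, and for stochastic programs with a fixed number of stages, the number of blocks or scenarios enters only through logarithms.

The result does not lower the worst-case exponent for unstructured problems. The decomposition must be supplied, and the constants and the powers of $\log n$ have not been optimized. Unlike the corrector of [11], our pseudo-corrector consists of many Newton steps, all of which are counted in Theorem 3.7. It would be interesting to know whether the exponential dependence on $\ell$ in Corollary 3.8(iii) can be made polynomial, and whether suitable weights can be found without knowing a decomposition.
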